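\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title[Out-of-sample mean and variance of robust solutions]
{A short proof of the out-of-sample mean and variance expansions
for robust empirical optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Gotoh, Kim and Lim that, with $n$
observations, a small amount $\delta$ of $\phi$-divergence robustness lowers the
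variance of the out-of-sample reward at order $\delta$ and changes its mean only
at orders $\delta^2$ and $\delta/n$. We read the first two moments of the robust
solution off its first-order condition and insert them in Taylor's formula. No
population robust problem, implicit function theorem or asymptotic normality is
needed. The theorem cannot be proved exactly as printed: examples show that it
requires a remainder $o(1/n)$, which was dropped in the last step of the original
argument, and some regularity that was left implicit. We prove it with these
amendments. With one more derivative, the same first-order condition gives the
true coefficients of $\delta/n$, which differ from the printed ones by terms that
come from the bias of the solution.
\end{abstract}

\maketitle

\section{Introduction}

A decision maker who knows a distribution only through $n$ observations can
maximize the average reward over the sample. This is sample average approximation
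(SAA). Distributionally robust optimization (DRO) guards against an
unrepresentative sample by letting an adversary reweight the observations at a
price. When the price is $1/\delta$ times a $\phi$-divergence, the result is a
decision $x_n(\delta)$ that reduces to the SAA decision at $\delta=0$.

To choose $\delta$, one needs to know how it affects the mean $\mu_n(\delta)$ and
variance $v_n(\delta)$ of the reward that $x_n(\delta)$ earns on a fresh
observation. The main theorem of Gotoh, Kim and Lim \cite[Theorem 5.3]{GKL21}
asserts that
\begin{align}
\mu_n(\delta)&=\mu_n(0)+\frac{\rho\delta}{2n}
 +\frac{\delta^2}{2[\phi''(1)]^2}\beta'H^{-1}\beta
 +\frac1nO(\delta^2)+o(\delta^2),\label{eq:old-mean}\\
v_n(\delta)&=v_n(0)+\delta\Big[\frac{2}{\phi''(1)}\beta'H^{-1}\beta
 +\frac{\theta}{2n}\Big]+\frac1nO(\delta^2)+O(\delta^2).\label{eq:old-var}
\end{align}
The constants are recalled in Section \ref{sec:model}; $H$ is negative definite.
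Our goal is a simple and complete derivation of these expansions.

\subsection*{Summary of contributions}
\begin{enumerate}
\item {\bf One identity replaces the asymptotic theory.}
The argument in \cite{GKL21} passes to a dual problem in $d+1$ variables, invokes
general theorems on consistency and asymptotic normality, constructs a path of
population robust solutions by the implicit function theorem, expands the reward
around that path, and expands again in $\delta$. We use only that the adversary's
weights are nearly affine in the reward. This turns the first-order condition into
the identity \eqref{eq:foc}, which gives the first two moments of $x_n(\delta)$.
The mean and the variance of the reward then take one application of Taylor's
formula each (Theorem \ref{thm:main}). All remainders are controlled in $L^p$, and
$n\to\infty$ and $\delta\to0$ at arbitrary rates.

\item {\bf The statement has to be amended.}
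Read literally, \eqref{eq:old-mean} and \eqref{eq:old-var} are false, even for a
smooth reward and a two-point distribution (Section \ref{ex:1}). In \cite{GKL21}
they are obtained by subtracting Proposition 4.2 from Proposition 5.2. Both
propositions carry a remainder $o(1/n)$, and Theorem \ref{thm:main} restores it.
We also add nondegeneracy and integrability conditions (Assumption
\ref{ass:tacit}), and we obtain the term $O(\delta^2)$ in \eqref{eq:old-var} when
$\phi''$ is Lipschitz near $1$, and $o(\delta)$ otherwise. With one exception, none
of these additions can be dropped. The exception is a local bound on the moments
of the Hessian, which we do not know to be necessary.

\item {\bf The true coefficients of $\delta/n$.}
Once $o(1/n)$ is restored, the expansions no longer determine $\rho$ and $\theta$.
Theorem \ref{thm:sharp} assumes one more derivative and has remainders small enough
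to determine them. The correct values contain bias terms that are missing from
\cite{GKL21}.
\end{enumerate}

\subsection*{Other related literature}
The link between smooth $\phi$-divergence penalties and variance regularization is
developed in \cite{DN,GKL18}. The leading terms of
\eqref{eq:old-mean}--\eqref{eq:old-var}, and the direction $\pi$ in which
robustness moves the solution, are due to \cite{GKL21}.

Closest to our proof of Theorem \ref{thm:main} is Lam \cite{Lam}, who linearizes
regularized and robust solutions jointly in the sample and the tuning parameter and
expands the optimality gap around the true optimizer. We borrow this choice of
expansion point. The linearization in \cite{Lam} holds in probability. We need it
in $L^p$, and for the variance of the reward we need its expectation to one more
order.

Theorem \ref{thm:sharp} compares the robust and SAA solutions on the same sample
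before averaging. This idea appears in Anderson and Philpott \cite{AP} for
quadratic problems, in \cite[Proposition 3.2]{GKL23}, and in the directionally
perturbed solutions of Lam and Wang \cite{LW}. The preprint of \cite{GKL23} uses
the same $\rho$ as \cite{GKL21}. We recall that its journal version, which we have
not been able to consult, accounts for finite-sample bias in the expected reward,
and we claim no priority for the observation that this bias matters. The formula
for the bias of an $M$-estimator is classical \cite{CS,RSU}. The two devices in
Appendix \ref{app:general} are also standard: Sobolev embedding for uniform moment
bounds (see \cite{Yos}) and dyadic peeling (see \cite[Chapter 5]{vdV}).

\subsection*{Notation}
For a function $k(x,Y)$, we write $Pk(x)$ for its mean over $Y$, $P_nk(x)$ for its
average over the data, and $\Delta_n=P_n-P$. Derivatives are in $x$, and a prime on
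a vector denotes transposition. Put
\[
\eps=\delta+n^{-1/2}.
\]
All limits are taken as $\eps\to0$. For a random quantity $X$, the statements
$X=O(a)$ and $X=o(a)$ mean that $\|X\|_p=O(a)$ and $\|X\|_p=o(a)$ for \emph{every}
$p<\infty$. Such estimates can be multiplied, by H\"older's inequality, and they
survive expectations. Note that $o(\eps^2)=o(1/n)+o(\delta^2)$.

A term is \emph{negligible} if it is $O(\eps^\ell)$ for every $\ell$, and an event
is negligible if its indicator is. If $X=O(\eps)$ and $c>0$, then $\{|X|\ge c\}$ is
negligible by Markov's inequality. The symbol $\Rem$ stands for any term that is
$o(\delta)$, and is $O(\delta^2)$ when $\phi''$ is Lipschitz near $1$.

\subsection*{Outline of the paper}
Section \ref{sec:model} describes the model. We compute the moments of the robust
solution in Section \ref{sec:moments} and those of the reward in Section
\ref{sec:oos}. Section \ref{sec:examples} contains the counterexamples, and Section
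\ref{sec:concl} concludes. Appendices \ref{app:general} and \ref{app:foc} complete
the proof of the main result. Appendix \ref{app:sharp} is needed only for the
coefficients of $\delta/n$.

\section{Robust empirical optimization}\label{sec:model}

Let $f(x,Y)$ be the reward from a decision $x\in\R^d$, and let $Y_1,\dots,Y_{n+1}$
be independent copies of $Y$, of which the first $n$ are the data. For $\delta>0$
the robust solution is
\begin{equation}\label{eq:dro}
x_n(\delta)=\argmax_x\ \min_{w\ge0,\ P_nw=1}
\Big\{P_n[wf(x)]+\frac1\delta P_n\phi(w)\Big\},
\end{equation}
where $w_i/n$ is the probability that the adversary assigns to $Y_i$. The SAA
solution $x_n(0)$ maximizes $P_nf$. The mean and variance of
$f(x_n(\delta),Y_{n+1})$, over all $n+1$ observations, are $\mu_n(\delta)$ and
$v_n(\delta)$. Write $F(x)$ and $V(x)$ for the mean and variance of $f(x,Y)$.

The hypotheses of \cite[Theorem 5.3]{GKL21} are as follows.

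\begin{assumption}\label{ass:source}
The function $\phi$ is closed and convex, equals $+\infty$ on $(-\infty,0)$,
satisfies $\phi\ge\phi(1)=0$, and is $C^2$ near $1$ with $\phi''(1)>0$. Almost
surely $f(\cdot,Y)$ is strictly concave and $C^2$. For each $x$, the variables
$f(x,Y)$, $\nabla f(x,Y)$ and $\nabla^2f(x,Y)$ are measurable and have all moments.
The function $F$ has a maximizer $x^\star$, and $P\nabla^2f$ and $\nabla^2V$ are
$C^1$.
\end{assumption}

Let $g=\nabla f(x^\star,Y)$ and $h=\nabla^2f(x^\star,Y)$, and set
\begin{gather*}
H=Ph,\qquad G=\nabla^2V(x^\star),\qquad \beta=\mathrm{Cov}[g,f(x^\star,Y)],\\
z=-H^{-1}g,\qquad \xi=P[zz'],\qquad \pi=H^{-1}\beta/\phi''(1).
\end{gather*}
For a vector field $K$ and a matrix $Q$, let $T_K(Q)$ be the vector with entries
$\tr(Q\nabla^2K_i(x^\star))$. The remaining constants in
\eqref{eq:old-mean}--\eqref{eq:old-var} are
\begin{equation}\label{eq:rho-theta}
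\rho=\tr(\dot\xi H)+\pi'T_{\nabla F}(\xi),\qquad
\theta=\tr(\dot\xi G)+\pi'T_{\nabla V}(\xi),
\end{equation}
where $\dot\xi$ is the derivative at $\delta=0$ of the asymptotic covariance matrix
of $x_n(\delta)$. We will also meet the bias coefficient
\[
b=-H^{-1}\big(P[hz]+\tfrac12T_{\nabla F}(\xi)\big).
\]

Assumption \ref{ass:source} does not ensure that $H^{-1}$ exists, that the
population version of \eqref{eq:dro} is finite, or that $\mu_n(\delta)$ is finite.
All three are used in \cite{GKL21}. We make the following explicit assumption, in
which $\phi^*(s)=\sup_w\{sw-\phi(w)\}$.

\begin{assumption}\label{ass:tacit}
There is a closed ball $B$ centered at $x^\star$ such that:
\begin{itemize}
\item[(a)] $H$ is invertible, and each moment of $\nabla^2f(x,Y)$ is bounded over
$x\in B$;
\item[(b)] $P[\phi^*(\tau M)^2]<\infty$ for some $\tau>0$, where
$M=1+\sup_{x\in B}(F(x^\star)-f(x,Y))^+$;
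\item[(c)] for small $\eps$, $x_n(\delta)$ exists almost surely, and
$f(x_n(\delta),Y_{n+1})$ stays bounded in $L^q$ for some $q>2$.
\end{itemize}
\end{assumption}

A local bound on the Hessian, of the same kind as (a), is required by the normality
theorem \cite[Theorem 5.21]{vdV} on which \cite{GKL21} relies. Condition (b) is
automatic for the modified $\chi^2$ penalty, and for every $\phi$ if the reward is
bounded below on $B$. For relative entropy it asks for an exponential moment of the
loss. Condition (c) is used only to discard a negligible event.

\subsection*{Normalization}
We translate $x$, subtract a constant from $f$, and divide both $\phi$ and $\delta$
by $\phi''(1)$. Thus, except in the statements of the two theorems and in the
examples,
\[
x^\star=0,\qquad F(0)=0,\qquad \phi''(1)=1.
\]
Put $m=f\nabla f$ and $S=Pf^2=V+F^2$. Proposition \ref{prop:avg} below justifies
differentiation under $P$, so $F$ and $S$ are $C^3$ on $B$, $Pg=0$, and
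$Pm=\frac12\nabla S$. Since $F^2=O(|x|^4)$, the functions $S$ and $V$ have the same
derivatives at $0$ up to order three. In particular $\nabla S(0)=2\beta$ and
$\nabla^2S(0)=G$. Finally, $H$ is negative definite, so we may shrink the radius
$r$ of $B$ until, for some $\lambda>0$,
\begin{equation}\label{eq:ball}
|F(x)|\le\tfrac14\quad\text{and}\quad \nabla F(x)'x\le-\lambda|x|^2
\qquad(x\in B).
\end{equation}

\section{Statistics of robust solutions: The first two moments}\label{sec:moments}

Assumptions \ref{ass:source} and \ref{ass:tacit} are in force in this section and
the next. We begin with Taylor's formula for a sample average at a data-dependent
point. It is proved in Appendix \ref{app:general}, and it applies in turn to
$k=\nabla f$, $k=f$ and $k=m$.

\begin{proposition}\label{prop:avg}
Let $k(x,Y)$ be $C^1$ in $x\in B$. Suppose that $k(0,Y)$ has all moments and that
each moment of $\nabla k(x,Y)$ is bounded over $B$. Then $\sup_B|k|$ has all
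moments, $\nabla Pk=P\nabla k$, and $\sup_B|\Delta_nk|=O(n^{-1/2})$. If $u\in B$ is
random and $u=O(\eps)$, then
\begin{equation}\label{eq:avg}
P_nk(u)=Pk(u)+\Delta_nk(0)+(\Delta_n\nabla k(0))u+o(\eps^2).
\end{equation}
\end{proposition}

The next result is the only place where the robust problem enters.

\begin{proposition}\label{prop:foc}
There is a function $u$ of the data, with values in $B$ and equal to $x_n(\delta)$
outside a negligible event, such that $u=O(\eps)$ and, up to a negligible term,
\begin{equation}\label{eq:foc}
P_n\nabla f(u)=\delta\,P_nm(u)+\Rem .
\end{equation}
\end{proposition}

The reason is that the worst-case weights satisfy $P_n[w\nabla f(u)]=0$ and
$w_i\approx1+\delta(c-f(u,Y_i))$, where $c$ is a bounded multiplier. Substituting
the second relation in the first gives \eqref{eq:foc}. The proof is in Appendix
\ref{app:foc}.

\begin{proposition}\label{prop:moments}
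The vector $u$ satisfies
\begin{align}
u&=P_nz+\delta\pi+O(\eps^2)+\Rem,\label{eq:lin}\\
\E[uu']&=\xi/n+\delta^2\pi\pi'+o(\eps^2),\label{eq:second}\\
\E[u]&=b/n+\delta\pi+o(1/n)+\Rem.\label{eq:first}
\end{align}
\end{proposition}

\begin{proof}
Apply \eqref{eq:avg} to both sides of \eqref{eq:foc}, and expand the $C^2$
functions $\nabla F$ and $Pm$ at $0$. A second-order Taylor remainder is $|u|^2$
times a bounded factor that tends to $0$ in probability, so it is $o(\eps^2)$. Hence
\begin{equation}\label{eq:expanded}
P_ng+Hu+(\Delta_nh)u+\tfrac12T_{\nabla F}(uu')
=\delta P_nm(0)+\tfrac\delta2Gu+o(\eps^2)+\Rem .
\end{equation}
Since $u=O(\eps)$, $\Delta_nh=O(\eps)$ and $P_nm(0)=\beta+O(\eps)$, this gives
$Hu=-P_ng+\delta\beta+O(\eps^2)+\Rem$, which is \eqref{eq:lin}.

In particular $u=P_nz+\delta\pi+o(\eps)$. As $Pz=0$, we obtain \eqref{eq:second},
together with
\[
\E[(\Delta_nh)u]=P[hz]/n+o(\eps^2),\qquad \delta\,\E[u]=\delta^2\pi+o(\eps^2).
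\]
The expectation of \eqref{eq:expanded} is therefore
\[
H\,\E[u]+\frac1n\Big(P[hz]+\tfrac12T_{\nabla F}(\xi)\Big)
=\delta\beta+o(1/n)+\Rem,
\]
which is \eqref{eq:first}.
\end{proof}

\section{Out-of-sample performance}\label{sec:oos}

The vector $u$ is independent of $Y_{n+1}$ and differs from $x_n(\delta)$ only on a
negligible event. By Assumption \ref{ass:tacit}(c) and H\"older's inequality, we
have, up to negligible terms,
\begin{equation}\label{eq:transfer}
\mu_n(\delta)=\E F(u),\qquad v_n(\delta)=\E S(u)-\mu_n(\delta)^2 .
\end{equation}

\subsection{Expected reward}
Taylor's formula gives $F(u)=\frac12u'Hu+O(\eps^3)$. By \eqref{eq:second},
\begin{equation}\label{eq:mean}
\mu_n(\delta)=\frac1{2n}\tr(\xi H)+\frac{\delta^2}2\pi'H\pi+o(1/n)+o(\delta^2).
\end{equation}

\subsection{Variance of the reward}
Likewise $S(u)=V(0)+2\beta'u+\frac12u'Gu+O(\eps^3)$, while
$\mu_n(\delta)^2=O(\eps^4)$. By \eqref{eq:second} and \eqref{eq:first},
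\begin{equation}\label{eq:var}
v_n(\delta)=V(0)+\frac1{2n}\big(\tr(\xi G)+4\beta'b\big)+2\delta\beta'\pi
+o(1/n)+\Rem .
\end{equation}
Equations \eqref{eq:mean} and \eqref{eq:var} correspond to
\cite[Propositions 4.2 and 5.2]{GKL21}, where the term $4\beta'b$ is absent. That
term cancels when DRO is compared with SAA.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:source} and \ref{ass:tacit} hold. Let $\rho$ and
$\theta$ be the constants \eqref{eq:rho-theta}, or any other constants. As
$n\to\infty$ and $\delta\to0$, at arbitrary rates,
\begin{align*}
\mu_n(\delta)&=\mu_n(0)+\frac{\rho\delta}{2n}
+\frac{\delta^2}{2[\phi''(1)]^2}\beta'H^{-1}\beta+o(\delta^2)+o(1/n),\\
v_n(\delta)&=v_n(0)+\delta\Big[\frac2{\phi''(1)}\beta'H^{-1}\beta
+\frac\theta{2n}\Big]+\Rem+o(1/n).
\end{align*}
Here $\Rem=O(\delta^2)$ if $\phi''$ is Lipschitz near $1$, and $\Rem=o(\delta)$ in
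general.
\end{theorem}

\begin{proof}
Subtract from \eqref{eq:mean} and \eqref{eq:var} their values at $\delta=0$, and
use $\pi'H\pi=\beta'\pi=\beta'H^{-1}\beta$. The terms in $\delta/n$ are absorbed by
the remainders, because $\delta/n\le\delta^3+n^{-3/2}$. To undo the normalization,
replace $\delta$ by $\delta/\phi''(1)$.
\end{proof}

\subsection{The terms of order $\delta/n$}
Whether DRO can beat SAA in expected reward depends on a term that Theorem
\ref{thm:main} does not resolve. To find it, we use more smoothness.

\begin{assumption}\label{ass:smooth}
The function $\phi''$ is Lipschitz near $1$. On $B$, $F$ is $C^4$, $f(\cdot,Y)$ is
almost surely $C^3$, and $\sup_B|\nabla^3f|$ has all moments.
\end{assumption}

Let $j=(f-F(x^\star))\nabla f/\phi''(1)-(\nabla^2f)\pi$ and $J=Pj$, so that
$J(x^\star)=0$. With all functions evaluated at $x^\star$, define
\begin{equation}\label{eq:dots}
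\begin{aligned}
\dot z&=H^{-1}\big(j+(\nabla J)z\big),&
\tilde h&=h-H+(\nabla^3F)z,\\
\dot\xi&=P[z\dot z'+\dot zz'],&
\dot b&=H^{-1}\Big((\nabla J)b+\tfrac12T_J(\xi)
+P\big[(\nabla j)z-\tilde h\dot z\big]\Big).
\end{aligned}
\end{equation}
This explicit $\dot\xi$ agrees with the one in \cite{GKL21} whenever the covariance
formula of that paper can be differentiated under the expectation; see the end of
Appendix \ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Suppose Assumptions \ref{ass:source}, \ref{ass:tacit} and \ref{ass:smooth} hold.
Define $\rho$ and $\theta$ by \eqref{eq:rho-theta} and \eqref{eq:dots}, and put
\[
\hat\rho=\rho+2\pi'Hb,\qquad \hat\theta=\theta+2\pi'Gb+4\beta'\dot b .
\]
Then, for every $\ell$, as $n\to\infty$ and $\delta\to0$ at arbitrary rates,
\begin{align*}
\mu_n(\delta)&=\mu_n(0)+\frac{(\hat\rho+o(1))\delta}{2n}
+\frac{\delta^2}{2[\phi''(1)]^2}\beta'H^{-1}\beta+o(\delta^2)+O(n^{-\ell}),\\
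v_n(\delta)&=v_n(0)+\delta\Big[\frac2{\phi''(1)}\beta'H^{-1}\beta
+\frac{\hat\theta+o(1)}{2n}\Big]+O(\delta^2)+O(n^{-\ell}).
\end{align*}
\end{theorem}

The proof, in Appendix \ref{app:sharp}, subtracts from \eqref{eq:foc} the same
identity at $\delta=0$. Taking $\delta=c/n$ with a small constant $c>0$ shows that
DRO beats SAA in expected reward for large $n$ if $\hat\rho>0$. Thus $\hat\rho$
should replace $\rho$ in the criterion of \cite[Section 5.4]{GKL21}.

\section{Examples}\label{sec:examples}

All four examples satisfy Assumption \ref{ass:source}, and hence the hypotheses of
\cite[Theorem 5.3]{GKL21}. In the first three, $\phi(w)=w\log w-w+1$.

\subsection{Example 1: The printed coefficients depend on the coordinates}
\label{ex:1}
Let $Y$ equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. Fix a
smooth, compactly supported $\chi$ with $\chi(x)=x^2$ near $0$, and set
\[
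f_a(x,Y)=-\tfrac12(\sigma_a(x)-Y)^2,\qquad \sigma_a(x)=x+a\chi(x).
\]
For small $|a|$, $\sigma_a$ is a diffeomorphism of $\R$, $f_a$ is strictly concave,
and all our assumptions hold. For each such $a$ we have $x^\star=0$, $H=\beta=-1$,
$\pi=1$ and $\xi=2$. Changing $a$ only relabels the decisions, so $\mu_n(\delta)$
and $v_n(\delta)$ do not depend on $a$.

The constants \eqref{eq:rho-theta} do. By the delta method, relabelling divides the
asymptotic variance of the solution by $\sigma_a'(\delta\pi+o(\delta))^2$, so
$\dot\xi_a=\dot\xi_0-8a$. From $F=-\frac12\sigma_a^2-1$ and
$V=2(\sigma_a-\frac12)^2$ we get $F'''(0)=-6a$, $G=4-4a$ and $V'''(0)=24a$. Hence
\[
\rho_a=-\dot\xi_0-4a,\qquad \theta_a=4\dot\xi_0+(16-4\dot\xi_0)a+32a^2 .
\]
If \eqref{eq:old-mean} holds for $a_1$ and $a_2$, subtraction gives
$(\rho_{a_1}-\rho_{a_2})\delta/n=O(\delta^2)$. Letting $\delta\to0$, either with
$n$ fixed or along $\delta=n^{-2}$, forces $a_1=a_2$. So \eqref{eq:old-mean} holds
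for at most one $a$. In the same way, \eqref{eq:old-var} holds for at most two. By
contrast, $b=-2a$, and $\hat\rho=\rho_a+4a$ is independent of $a$, as it must be.

\subsection{Example 2: Condition (b) cannot be dropped}
Take $Y$ as above, let $\Lambda$ be an independent lognormal variable, and let
$f=-\frac12(x-Y)^2-\Lambda\one\{Y=2\}$. The robust solution is the mean of the
$Y_i$ under weights proportional to $e^{-\delta f}$. It lies in $[-1,2]$, and (a)
and (c) hold. For every $\delta>0$ we have $\E e^{\delta\Lambda}=\infty$, so by the
strong law the share of the weight on $\{Y_i=2\}$ tends to $1$ as $n\to\infty$.
Thus $x_n(\delta)\to2$ and $\mu_n(\delta)-\mu_n(0)\to-2$, however small $\delta$ is.

\subsection{Example 3: Condition (c) cannot be dropped}
Let $f(x,Y)=xY-e^x$ and $Y=\exp(-e^{1/U})$, with $U$ uniform on $(0,1)$. Since $Y$
is bounded, (a) and (b) hold. Each $f(\cdot,Y_i)$ peaks at $\log Y_i$, so
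$x_n(\delta)\le\max_i\log Y_i<0$. Therefore
$\Pr(x_n(\delta)\le-s)\ge(\log s)^{-n}$ for $s\ge e$, and
$\mu_n(\delta)\le\E[Y]\,\E[x_n(\delta)]=-\infty$ for all $n$ and $\delta$.

\subsection{Example 4: A $C^2$ penalty does not give $O(\delta^2)$}
Take $Y$ and $f_0$ from Example 1, with $\phi(w)=\frac12(w-1)^2+|w-1|^{5/2}$ for
$w\ge0$. The robust solution $x$ is the weighted mean of the data. If the value $2$
has sample frequency $p$ near $1/3$ and $\delta$ is small, optimality of the two
weights reads
\[
\phi'\Big(\frac{1+x}{3p}\Big)-\phi'\Big(\frac{2-x}{3(1-p)}\Big)
=\delta\big(\tfrac32-3x\big).
\]
As $n\to\infty$, $x$ tends to the root $y$ of $y+Cy^{3/2}=\delta(1-2y)$, where
$C=\frac53(1+2^{-3/2})$. Hence
\[
v_n(\delta)-v_n(0)\longrightarrow-2y+2y^2=-2\delta+2C\delta^{3/2}+O(\delta^2).
\]

\section{Conclusions}\label{sec:concl}

To leading order, robustness shifts the SAA solution by $\delta\pi$. The expected
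reward is stationary at $x^\star$ and the variance generally is not, so the shift
costs order $\delta^2$ in the mean and gains order $\delta$ in the variance. Two
moments of the solution are enough to prove this, and both come from the first-order
condition. The case made in \cite{GKL21} for calibrating $\delta$ on both mean and
variance therefore stands. Its terms of order $\delta/n$ must be corrected for the
bias of the solution.

\appendix

\section{General results and proof of Proposition \ref{prop:avg}}
\label{app:general}

Apart from elementary probability and convex analysis, we use three classical facts.
\begin{itemize}
\item \emph{Marcinkiewicz--Zygmund inequality} \cite[Section 10.3]{CT}. For $p\ge2$
and $X=X(Y)$, $\|\Delta_nX\|_p\le C_pn^{-1/2}\|X\|_p$.
\item \emph{Morrey's inequality} \cite[Section 4.5.3]{EG}. If $p>d$ and $\psi$ is
$C^1$ on $B_t=\{|x|\le t\}$, then $\sup_{B_t}|\psi-\psi(0)|^p$ is at most
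$C_{d,p}t^p$ times the average of $|\nabla\psi|^p$ over $B_t$.
\item \emph{Minimax theorem} \cite{Sion}. A real function on a product of compact
convex sets has a saddle point if it is upper semicontinuous and quasiconcave in the
first variable, and lower semicontinuous and quasiconvex in the second.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:avg}]
Fix $p>\max(d,2)$. Taking expectations in Morrey's inequality for $k(\cdot,Y)$
shows that $\sup_B|k|\in L^p$. The map $x\mapsto\nabla k(x,Y)$ is almost surely
continuous and has bounded moments of all orders, so it is continuous in every
$L^p$. Fubini's theorem along segments then gives $\nabla Pk=P\nabla k$. Now take
expectations in Morrey's inequality for $\Delta_nk$, and apply the
Marcinkiewicz--Zygmund inequality at each $x$. For $t\le r$,
\begin{equation}\label{eq:sup}
\Big\|\sup_{B_t}|\Delta_nk-\Delta_nk(0)|\Big\|_p
\le Ctn^{-1/2}\sup_{x\in B_t}\|\nabla k(x,Y)\|_p .
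\end{equation}
With $t=r$ this gives $\sup_B|\Delta_nk|=O(n^{-1/2})$.

For \eqref{eq:avg}, apply \eqref{eq:sup} to $k(x)-\nabla k(0)x$ with exponent $2p$.
The last factor becomes
$a(t)=\sup_{x\in B\cap B_t}\|\nabla k(x,Y)-\nabla k(0,Y)\|_{2p}$, which is bounded
and tends to $0$ with $t$. Split the sample space into the events
$\{|u|\le\eps\}$ and $\{2^{i-1}\eps<|u|\le2^i\eps\}$, $i\ge1$. By Markov's
inequality the $i$th event has probability at most $C2^{-4pi}$. By the
Cauchy--Schwarz inequality, the remainder in \eqref{eq:avg} has $L^p$ norm at most
\[
C\eps n^{-1/2}\sum_{i\ge0}2^{-i}a(2^i\eps),
\]
and the sum tends to $0$ by dominated convergence.
\end{proof}

\section{Proof of Proposition \ref{prop:foc}}\label{app:foc}

Let $L=1+\sup_B(|f|+|\nabla f|)$, which has all moments. We take
$0<\delta<\min(\tau/2,1/4)$. For $\delta=0$ the same proof applies with $w\equiv1$
and no multiplier.

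\medskip\noindent\emph{The weights are nearly affine.}
Suppose $s\in\partial\phi(w)$. If $s$ is small, monotonicity of $\partial\phi$ puts
$w$ near $1$, so $s=\phi'(w)$ and $w=1+s+o(s)$. We can therefore choose $\eta>0$ so
that
\[
\omega(t)=\sup\{|w-1-s|:\ s\in\partial\phi(w),\ |s|\le\min(t,\eta)\}
\]
satisfies $\omega(t)\le t/(8PL)$ for all $t$. Moreover $\omega(t)=o(t)$, and
$\omega(t)\le Ct^2$ if $\phi''$ is Lipschitz near $1$. By dominated convergence,
$P_n[L\,\omega(\delta L)]=\Rem$.

If we know only that $s\le\tau M/2$, then $0\le w\le W:=1+2\phi^*(\tau M)/\tau$.
Indeed, $w\le1$ when $s\le0$. When $s>0$ we have $\phi(w)\le s(w-1)\le sw$, and so
$\phi^*(\tau M)\ge(\tau M-s)w\ge\tau w/2$.

For $x\in B$ and $|c|\le1$, the number $s=\delta(c-f(x,Y))$ satisfies
$|s|\le\delta L$ and $s\le\tau M/2$. For such $s$, then, $s\in\partial\phi(w)$
implies
\begin{equation}\label{eq:weights}
|w-1-s|\le\gamma:=\omega(\delta L)+(W+L)\one\{\delta L>\eta\}.
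\end{equation}
At least one such $w$ exists almost surely, because $\phi^*$ is finite on
$(-\infty,\tau M]$ and hence has a subgradient at $s$.

\medskip\noindent\emph{Discarding atypical samples.}
Put $Z=\sup_B|\Delta_n\nabla f|+3\delta P_nL^2$, which is $O(\eps)$. Let
$\mathcal A$ be the event that
\[
Z<\lambda r,\qquad \sup_B|P_nf|\le\tfrac12,\qquad P_nL\le2PL,\qquad
P_n\big[(W+L)L\one\{\delta L>\eta\}\big]\le\delta^2 .
\]
The first three conditions fail on negligible events, by Proposition \ref{prop:avg},
\eqref{eq:ball} and $\Delta_nL=O(\eps)$. So does the fourth, by Markov's
inequality: its left side has mean at most
$\|W+L\|_2\,\|L\one\{\delta L>\eta\}\|_2=O(\delta^\ell)$ for every $\ell$. On
$\mathcal A$,
\begin{equation}\label{eq:errors}
P_n\gamma\le\delta/4+\delta^2<\delta/2,\qquad
P_n[\gamma L]\le P_n[L\,\omega(\delta L)]+\delta^2\le2\delta P_nL^2 .
\end{equation}

\medskip\noindent\emph{The first-order condition.}
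Work on $\mathcal A$, and restrict $x$ to $B$ in \eqref{eq:dro}. The minimax
theorem, applied to the arctangent of the objective, gives a saddle point $(u,w)$.
Since $w\equiv1$ is feasible and $1$ is interior to the domain of $\phi$, the
constraint $P_nw=1$ has a Lagrange multiplier $c$:
\[
\delta(c-f(u,Y_i))\in\partial\phi(w_i),\qquad i=1,\dots,n.
\]
If $c>1$, then by monotonicity each $w_i$ is at least a weight corresponding to
$c=1$. By \eqref{eq:weights} and \eqref{eq:errors}, this gives
$P_nw\ge1+\delta(1-P_nf(u))-P_n\gamma>1$, a contradiction. The case $c<-1$ is
symmetric. So $|c|\le1$, \eqref{eq:weights} applies to each $w_i$, and
$P_n[|w-1|L]\le3\delta P_nL^2$.

Since $u$ maximizes $P_n[wf]$ over $B$, we have $P_n[w\nabla f(u)]'u\ge0$. With
\eqref{eq:ball}, this yields
\[
\lambda|u|^2\le\big(P_n[w\nabla f(u)]-\nabla F(u)\big)'u\le Z|u| .
\]
Thus $|u|\le Z/\lambda<r$, and $u$ is interior to $B$. It follows that
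$P_n[w\nabla f(u)]=0$, and that $u=x_n(\delta)$, because the robust objective is
strictly concave. Substituting \eqref{eq:weights} gives
\[
\big|(1+\delta c)P_n\nabla f(u)-\delta P_nm(u)\big|\le P_n[\gamma L].
\]
The right side is $\Rem$ by \eqref{eq:errors}. Dividing by $1+\delta c$ changes
$\delta P_nm(u)$ by $O(\delta^2)$, so \eqref{eq:foc} holds on $\mathcal A$.

Off $\mathcal A$, set $u=0$. Then $|u|\le Z/\lambda=O(\eps)$ everywhere, and the
error that this introduces in \eqref{eq:foc} is at most
$2\one_{\mathcal A^c}P_nL^2$, which is negligible. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Every estimate below is understood up to a negligible term. Such terms are
$O(\delta^3)+O(n^{-\ell})$, which the theorem allows. Let $u_0$ be the vector of
Proposition \ref{prop:foc} at $\delta=0$, and let $H_n=P_n\nabla^2f(u_0)$. Under
Assumption \ref{ass:smooth}, Proposition \ref{prop:avg} applies to $\nabla^2f$ and
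$j$, whose means are $C^2$. Together with Proposition \ref{prop:moments} at
$\delta=0$, it gives
\begin{equation}\label{eq:plug}
\begin{gathered}
H_n=H+P_n\tilde h+O(1/n),\qquad P_nj(u_0)=HP_n\dot z+O(1/n),\\
\E[P_nj(u_0)]=\frac1n\Big(\nabla J(0)b+\tfrac12T_J(\xi)+P[\nabla j(0)z]\Big)
+o(1/n).
\end{gathered}
\end{equation}
Both $\tilde h$ and $\dot z$ have mean zero.

\medskip\noindent\emph{The difference of the solutions.}
Let $D=u-u_0=O(\eps)$. The variables $\sup_B|\nabla^3f|$ and $\sup_B|\nabla m|$
have all moments, so subtracting the two instances of \eqref{eq:foc} gives
\[
H_nD=\delta P_nm(u_0)+O(1)\big(|D|^2+\delta|D|+\delta^2\big).
\]
Hence $|D|\le O(\delta)+O(\eps)|D|$. The factor $O(\eps)$ is below $1/2$ outside a
negligible event, so $D=O(\delta)$. For $N=D-\delta\pi$ we now have
\[
HN=\delta P_nj(u_0)-(H_n-H)N+O(\delta^2).
\]
We use this relation three times, with \eqref{eq:plug}. Inserting $N=O(\delta)$ on
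the right gives $N=O(\delta\eps)$. Inserting that bound gives the first estimate
below. Inserting the first estimate and taking expectations gives the second:
\begin{equation}\label{eq:N}
N=\delta P_n\dot z+O(\delta/n+\delta^2),\qquad
\E[N]=\delta\dot b/n+o(\delta/n)+O(\delta^2).
\end{equation}

\medskip\noindent\emph{The difference of the rewards.}
Let $\Psi$ be $C^3$ on $B$, with $\Gamma=\nabla^2\Psi(0)$. By Taylor's formula at
$u_0$,
\begin{align*}
\Psi(u)-\Psi(u_0)={}&\nabla\Psi(0)'D
+\big(\nabla\Psi(u_0)-\nabla\Psi(0)\big)'(\delta\pi+N)
+\tfrac{\delta^2}2\pi'\Gamma\pi+O(\delta^2\eps).
\end{align*}
By Proposition \ref{prop:moments}, the difference of gradients is
$\Gamma P_nz+O(1/n)$, and its mean is
$(\Gamma b+\frac12T_{\nabla\Psi}(\xi))/n+o(1/n)$. Using \eqref{eq:N} and
$2P[z'\Gamma\dot z]=\tr(\dot\xi\Gamma)$, we obtain
\begin{align*}
\E[\Psi(u)-\Psi(u_0)]={}&\nabla\Psi(0)'\big(\delta\pi+\E[N]\big)
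+\frac\delta{2n}\Big(\tr(\dot\xi\Gamma)+\pi'T_{\nabla\Psi}(\xi)
+2\pi'\Gamma b\Big)\\
&+\frac{\delta^2}2\pi'\Gamma\pi+o(\delta/n+\delta^2).
\end{align*}
For $\Psi=F$ the first term vanishes, and \eqref{eq:transfer} gives the expansion
of the mean. For $\Psi=S$ the first term is
$2\delta\beta'(\pi+\dot b/n)+o(\delta/n)+O(\delta^2)$. Since
$\mu_n(\delta)^2-\mu_n(0)^2=O(\eps^2)\,O(\delta/n+\delta^2)$, \eqref{eq:transfer}
gives the expansion of the variance. \qed

\subsection*{The two definitions of $\dot\xi$}
This comparison is not used in the proof. In \cite[Section 3]{GKL21}, the
asymptotic covariance of $x_n(\delta)$ is the covariance of the $x$-part of
$A^{-1}\psi$. Here $\psi$ is the estimating function of the dual problem, whose
$x$-part is $(\phi^*)'(-\delta(f+c))\nabla f$, and $-A$ is its mean Jacobian in
$(x,c)$. Both are evaluated at the population solution $x=\delta\pi+o(\delta)$,
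$c=o(1)$. Suppose that they can be expanded under the expectation, as they can when
$Y$ has finite support. Then the $x$-part of $\psi$ is $g-\delta j(0)+o(\delta)$,
the $xx$-block of $A$ is $-H+\delta\nabla J(0)+o(\delta)$, and the $xc$-block is
$o(\delta)$. The $x$-part of $A^{-1}\psi$ is therefore $z+\delta\dot z+o(\delta)$,
and its covariance has derivative $P[z\dot z'+\dot zz']$ at $\delta=0$, as in
\eqref{eq:dots}.

\end{document}
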